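# Monotonicity in Place of Convexity: Interior-Point Algorithms for Nonconvex Semidefinite Programming Problems with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $k$ linear objectives, or a $k\times k$ matrix objective in the Löwner order, subject to an $n\times n$ matrix inequality $G(x)\succeq0$. The feasible set may be nonconvex: $G$ need be concave only along directions that worsen no objective. Given a strictly feasible point and bounds on the problem, we compute a point that is globally Pareto optimal up to $\epsilon$. The number of real arithmetic operations and evaluations of $G$ and $G'$ is polynomial in the dimensions and in the logarithms of $1/\epsilon$ and of those bounds. On the same class, maximizing the sum of the objectives is NP-hard.

When $G$ has diminishing returns and a centered initial direction is given, we obtain an interior-point algorithm that solves one linear system per iteration and strictly improves every objective each time. It takes $O(n\ln(1/\epsilon)+(n+k)\ln\kappa)$ iterations, where $\kappa$ is a condition number. For affine $G$ the bound is $O(\sqrt n\ln(1/\epsilon))$, whatever the value of $k$. For quadratic $G$ with diminishing returns, the same bound holds up to an additive term independent of $\epsilon$.

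**Key words:** Semidefinite Programming, Interior-Point Methods, Monotonicity of Objective Values, Pareto Optimality, Bilinear Matrix Inequalities, Polynomial Complexity

**AMS Subject Classification:** 90C22, 90C26, 90C29, 90C51, 90C60

## 1 Introduction

Polynomial iteration bounds for interior-point algorithms normally use convexity in two ways:

- information collected at one iterate stays valid on the whole feasible set,
- a local optimality condition certifies global optimality.

Monotonicity of the objective values has been studied as an additional requirement, to be met without spoiling these bounds. Mizuno, Todd and Tunçel [15] met it for the primal and dual objectives of linear programming. Kojima and Tunçel [13] did so for semidefinite programming (SDP). By adjusting the centering parameter of the Nesterov-Todd direction, they improve both objectives in every iteration and keep the bound $O(\sqrt n\ln(1/\epsilon))$.

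We ask two questions. First, "Can that bound be kept when arbitrarily many objectives, possibly in conflict, must all improve in every iteration?" Second, "Does monotonicity allow us to solve problems that are not convex?" Both answers are affirmative.

The reason for the second answer is that a monotone algorithm needs information collected at a point only at points which are at least as good in every objective. It therefore needs concavity of the constraints only along improving directions. We call this *order-concavity*. With one objective it is ordinary concavity. With several it is much weaker. For instance, when every variable is an objective, it holds for each bilinear matrix inequality

$$G_0+\sum_i x_iG_i-\sum_{i,j}x_ix_jB_{ij}\succeq0,\qquad B_{ij}\succeq0,$$

with arbitrary symmetric $G_i$.

The usual route to a Pareto optimal point is to optimize a weighted sum of the objectives. On this class that problem is NP-hard, and even finding one of its Karush-Kuhn-Tucker (KKT) points is hard for the class CLS $=$ PPAD $\cap$ PLS. Finding a Pareto optimal point from a start that is feasible, but not strictly feasible, is also NP-hard (Proposition 2.1). Nevertheless, a monotone algorithm that starts and stays in the interior finds an approximately Pareto optimal point with polynomial effort (Theorems 3.1 and 4.1). Here Pareto optimality is global, with respect to the entire nonconvex feasible set.

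Several ingredients have precedents.

- Centering in the set of better solutions is the method of centers of Huard [12] and Renegar [19]. Interior-point methods for linear and convex multiobjective problems appear in [1, 9].
- Bounds for nonconvex multiobjective descent, such as those in [6, 10], are polynomial in $1/\epsilon$ and concern stationarity.
- Order-convexity is classical in the theory of monotone Newton iterations [18]. Etessami, Stewart and Yannakakis [7] obtained polynomial bounds for such iterations on probabilistic polynomial equations.
- Short steps towards the solution of a linearized problem, combined with diminishing returns, are the basis of the continuous greedy method [4, 5]. That method gives constant-factor approximations for a single objective.
- Order structure has recently been used to accelerate interior-point methods for certain convex $M$-matrix problems [14].

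We know of no earlier result that computes Pareto optimal points for general order-concave constraints with logarithmic dependence on both accuracy and conditioning.

Section 2 contains the definitions, the hardness results and the inequality on which both algorithms rest. Section 3 analyzes a Newton-type algorithm for constraints with diminishing returns. Section 4 treats all order-concave constraints, at a higher polynomial cost.

## 2 Notation, Definitions and Basic Results

Let $\Sigma^n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the operator and Euclidean norms. The data are a linear map $\mathcal C:R^m\to\Sigma^k$ and a continuously differentiable map $G:R^m\to\Sigma^n$. The derivative of $G$ at $x$ in the direction $h$ is $G'(x)h$. The problem is

$$(P)\qquad \text{maximize }\ \mathcal C(x)\ \text{ in the order }\succeq,\qquad x\in\mathcal F:=\{x:G(x)\succeq0\}.$$

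If $\mathcal C(x)$ is diagonal, we have $k$ scalar objectives. Several constraints can be combined in a block diagonal $G$. Define

$$\mathcal K:=\{d:\mathcal C(d)\succeq0\},\qquad c^Td:=\operatorname{tr}\mathcal C(d),\qquad \nu:=n+k,$$

and, for $x\in\mathcal F$,

$$\mathcal U(x):=\mathcal F\cap(x+\mathcal K),\qquad \operatorname{gap}(x):=\sup\{c^T(z-x):z\in\mathcal U(x)\}.$$

The point $x$ is *efficient* (Pareto optimal) iff $\operatorname{gap}(x)=0$. If $\operatorname{gap}(x)\le\epsilon$, then every feasible $z$ that is at least as good as $x$ satisfies $\mathcal C(z)\preceq\mathcal C(x)+\epsilon I$. For $x'\in\mathcal U(x)$ we have

$$\mathcal U(x')\subseteq\mathcal U(x),\qquad \operatorname{gap}(x')\le\operatorname{gap}(x)-c^T(x'-x).\tag{1}$$

A step from $x$ to $x'$ is *strictly monotone* if $\mathcal C(x')\succ\mathcal C(x)$. Our algorithms are given a point $x^{(0)}$ with $G(x^{(0)})\succ0$. We also assume that $\mathcal C(d)\succ0$ for some $d$, since otherwise no strictly monotone step exists.

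**Definition 2.1** The map $G$

(a) is *order-concave* if $G'(x+h)h\preceq G'(x)h$ for all $x\in x^{(0)}+\mathcal K$ and $h\in\mathcal K$;

(b) has *diminishing returns* if $G'(x+h)h'\preceq G'(x)h'$ for all $x\in x^{(0)}+\mathcal K$ and $h,h'\in\mathcal K$.

Clearly (b) implies (a). The following examples are checked by differentiation. In them, $A$ denotes an arbitrary affine map.

(i) Affine maps have diminishing returns. The setting of [13] is the case where $x$ parametrizes the solutions of the primal and dual equations of an SDP, $G$ is block diagonal with the primal matrix and the dual slack as blocks, and $k=2$. Then $\operatorname{gap}(x)$ is the duality gap.

(ii) Let $u_1(x),\dots,u_k(x)$ be scalar objectives and let $B_{ij}\succeq0$. Then $A(x)-\sum u_i(x)u_j(x)B_{ij}$ has diminishing returns. If $u(x^{(0)})\ge0$, monomials of any degree may be used.

(iii) If a linear map $\mathcal B$ preserves positive semidefiniteness, then $A(x)-\mathcal B(\mathcal C(x)\otimes\mathcal C(x))$ has diminishing returns.

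(iv) The sum of a matrix-concave map and a map with diminishing returns is order-concave. So is a scalar function $A(x)-u(x)^TQu(x)$ with $Q$ copositive.

The next proposition shows how far this class is from convex optimization. For part (b) we use the theorem of Fearnley, Goldberg, Hollender and Savani [8] that computing a KKT point of a quadratic polynomial over the unit cube is CLS-complete.

**Proposition 2.1** *Let $\mathcal C(x)=\operatorname{Diag}(x)$. Let $G$ be diagonal, with entries that are quadratic polynomials whose quadratic terms have nonpositive coefficients.*

*(a) Even if $G(x^{(0)})\succ0$, approximating $\max\{c^Tx:x\in\mathcal U(x^{(0)})\}$ within $1/5$ is NP-hard.*

*(b) Computing a KKT point of $\max\{c^Tx:x\in\mathcal F\}$ is CLS-hard.*

*(c) If only a feasible point is given, finding $x\in\mathcal F$ with $\operatorname{gap}(x)<1$ is NP-hard, even for bounded $\mathcal F$.*

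**Proof.** Here $c=e$, the vector of ones.

(a) For a graph with edge set $E$ and stability number $a$, take $x^{(0)}=0$ and the constraints $x\le e$ and $\sum_{ij\in E}x_ix_j\le1/2$. The multilinear function $e^Tx-\sum_{ij\in E}x_ix_j$ attains its maximum over the unit cube at a vertex. This maximum is $a$, as one sees by deleting one end of each induced edge. Hence the optimal value lies in $[a,a+1/2]$.

(b) Let $q(y)$ be a quadratic polynomial to be maximized over the unit cube. Replace each term $ay_iy_j$ with $a>0$ by $ay_i(1-y_j')$. This gives $\tilde q(y,y')$ with $\tilde q(y,e-y)=q(y)$. Let $M$ exceed the absolute values of $\tilde q$ and of its partial derivatives on the unit cube. Maximize $t+e^T(y+y')$ subject to

$$y,y'\ge0,\qquad y+y'\le e,\qquad 0\le t\le\tilde q(y,y')+Me^T(y+y')+M.$$

At a KKT point, the upper bound on $t$ is active and has multiplier one. Let $a,a',b\ge0$ be the multipliers of $y\ge0$, $y'\ge0$ and $y+y'\le e$. Then

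$$b=\nabla_y\tilde q+(M+1)e+a=\nabla_{y'}\tilde q+(M+1)e+a'.$$

So $b>0$ and $y'=e-y$. Subtracting the two expressions gives $\nabla q(y)+a-a'=0$. Thus $y$ is a KKT point for $q$.

(c) Given a formula in conjunctive normal form, use a variable $t$ and a variable $x_l$ for each literal $l$. Impose $0\le x_l\le t\le1$ and $\sum_lx_lx_{\bar l}\le0$, and require the variables of each clause to sum to at least $t$. The origin is feasible. Every other feasible point has $t>0$ and gives a satisfying assignment. If the formula is satisfiable, then $\operatorname{gap}(0)\ge1$. □

We now linearize $(P)$ at $x$. Define

$$\mathcal P(x):=\{d\in\mathcal K:G(x)+G'(x)d\succeq0\},\qquad \Delta(x):=\sup\{c^Td:d\in\mathcal P(x)\}.$$

For a direction $d$, put

$$S(\alpha):=G(x+\alpha d)+(1-\alpha)\,G'(x+\alpha d)d.\tag{2}$$

This is the value that the linearization at the moving point $x+\alpha d$ predicts for $G$ at the fixed target $x+d$.

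**Lemma 2.1** *Let $G$ be order-concave, $x\in x^{(0)}+\mathcal K$, $d\in\mathcal K$ and $\alpha\in[0,1]$. Then*

*(a)* $G(x)+G'(x+d)d\preceq G(x+d)\preceq G(x)+G'(x)d$.

*(b)* $G(x+\alpha d)\succeq(1-\alpha)G(x)+\alpha S(\alpha)$.

*(c) If $G$ has diminishing returns, then $\alpha d+\mathcal P(x+\alpha d)\subseteq\mathcal P(x)$.*

**Proof.** (a) The matrix $G'(x+td)d$ is nonincreasing in $t\ge0$. Integrate it over $[0,1]$.

(b) By (a), $G(x)\preceq G(x+\alpha d)-\alpha G'(x+\alpha d)d$. Multiply by $1-\alpha$ and add $\alpha S(\alpha)$.

(c) For $h\in\mathcal K$, part (a) and diminishing returns give

$$G(x)+G'(x)(\alpha d+h)\succeq G(x+\alpha d)+G'(x+\alpha d)h.\qquad\square$$

Part (b) keeps our iterates away from the boundary. While the target still appears feasible, covering a fraction $\alpha$ of the distance to it costs at most the same fraction of the slack. The target itself need not be feasible.

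**Lemma 2.2** *Let $G$ be order-concave and $x\in\mathcal U(x^{(0)})$. Suppose that $Y\succeq0$ and $W\succeq0$ satisfy*

$$c+G'(x)^*Y+\mathcal C^*(W)=0.\tag{3}$$

*Then, for every $d$,*

$$\langle Y,G(x)\rangle-c^Td=\langle Y,G(x)+G'(x)d\rangle+\langle W,\mathcal C(d)\rangle,\tag{4}$$

*and $\operatorname{gap}(x)\le\Delta(x)\le\langle Y,G(x)\rangle$.*

**Proof.** The inner product of (3) with $d$ gives (4). Its right-hand side is nonnegative on $\mathcal P(x)$. By Lemma 2.1 (a), $\mathcal U(x)\subseteq x+\mathcal P(x)$. □

## 3 Polynomial Iteration Bounds under Diminishing Returns

In this section $G$ has diminishing returns and $\mathcal P(x^{(0)})$ is bounded. The latter holds, for example, if the constraints include bounds on the variables.

We apply the barrier to the search direction. For $\mu>0$, define

$$\Phi_{x,\mu}(d):=-\frac{c^Td}{\mu}-\ln\det S-\ln\det\frac{D}{\mu},\qquad S:=G(x)+G'(x)d,\quad D:=\mathcal C(d),$$

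on the set where $S\succ0$ and $D\succ0$. This is a self-concordant function of $d$. Its local norm is given by

$$\|h\|^2:=\|S^{-1/2}(G'(x)h)S^{-1/2}\|_F^2+\|D^{-1/2}\mathcal C(h)D^{-1/2}\|_F^2.$$

By Lemma 2.1 (c), $\mathcal P(x)$ is bounded for every $x\in x^{(0)}+\mathcal K$. So this expression is positive for $h\neq0$. Note that

$$\|h\|\le1\quad\Longrightarrow\quad d\pm h\in\mathcal K.\tag{5}$$

Let $\delta(x,\mu,d)$ be the Newton decrement, that is, the dual norm of $\nabla\Phi_{x,\mu}(d)$. We use two standard facts [16, Theorems 4.1.13 and 4.1.14]. If $\delta=\delta(x,\mu,d)\le1/2$, then the full Newton step leads to a point $d_+$ of the domain, and

$$\delta(x,\mu,d_+)\le\Big(\frac{\delta}{1-\delta}\Big)^2,\qquad \Phi_{x,\mu}(d)-\min\Phi_{x,\mu}\le\delta^2.\tag{6}$$

Fix $\beta:=1/100$ and $\bar\alpha:=\beta/\sqrt n$.

---

**Strictly Monotone Algorithm for Constraints with Diminishing Returns**

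The input is $\epsilon\in(0,1/2]$ and $x^{(0)},\mu_0,d^{(0)}$ with $\delta(x^{(0)},\mu_0,d^{(0)})\le\beta$ and $c^Td^{(0)}\le\nu\mu_0$.

For $j=0,1,2,\dots$:

1. Let $(x,\mu,d):=(x^{(j)},\mu_j,d^{(j)})$. If $c^Td+2\nu\mu\le\epsilon\nu\mu_0$, stop.
2. Define $\rho(\alpha):=\langle S^{-1},\,G'(x)d-G'(x+\alpha d)d\rangle$.
3. If $\rho(\bar\alpha)\le\beta$, take $\alpha:=\bar\alpha$ (a *full* iteration). Otherwise take $\alpha\in(0,\bar\alpha)$ with $\beta/2\le\rho(\alpha)\le\beta$ (a *short* iteration).
4. Set $x^{(j+1)}:=x+\alpha d$ and $\mu_{j+1}:=(1-\alpha)\mu$.
5. Obtain $d^{(j+1)}$ by one Newton step for $\Phi_{x^{(j+1)},\mu_{j+1}}$, taken from $(1-\alpha)d$.

---

The step size in Step 3 exists because $\rho$ is continuous and $\rho(0)=0$. For affine $G$, $\rho$ vanishes. For quadratic $G$, it is linear in $\alpha$, so no search is needed.

**Remark 3.1** Preparing the input is a convex problem. Let $d^{(0)}$ be an approximate analytic center of the spectrahedron $\mathcal P(x^{(0)})$, with Newton decrement at most $\beta/2$. The preliminary stage of the path-following method of [17] computes one from any interior point of $\mathcal P(x^{(0)})$. Put $\mu_0:=2c^Td^{(0)}/\beta$. By (5), the dual norm of $c$ is at most $c^Td^{(0)}$, so both input conditions hold. Moreover, $\mu_0\le200\,\Delta(x^{(0)})$.

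First, we read a dual solution off the Newton system, as is done in dual-scaling methods [3].

**Lemma 3.1** *If $\delta(x,\mu,d)\le\beta$, then (3) has a solution with $W\succeq0$ and*

$$Y\succeq(1-\beta)\mu S^{-1},\qquad \langle Y,G(x)\rangle\le c^Td+2\nu\mu.$$

**Proof.** Let $h$ be the Newton step, so that $\|h\|\le\beta$. Set

$$Y:=\mu\big(S^{-1}-S^{-1}(G'(x)h)S^{-1}\big),\qquad W:=\mu\big(D^{-1}-D^{-1}\mathcal C(h)D^{-1}\big).$$

The Newton equation is exactly (3). The bound on $\|h\|$ gives the two matrix inequalities. It also gives $\langle Y,S\rangle+\langle W,D\rangle\le\mu(\nu+\beta\sqrt\nu)$. Now use (4). □

A step changes the coefficients of the linearized constraint as well as its constant term. The next lemma shows that, under diminishing returns, the single number $\rho(\alpha)$ controls all of these changes.

**Lemma 3.2** *Let $x\in x^{(0)}+\mathcal K$ and $\delta(x,\mu,d)\le\beta$. Let $\alpha\in(0,\bar\alpha]$ satisfy $\rho(\alpha)\le\beta$. Put $x_+:=x+\alpha d$, $\mu_+:=(1-\alpha)\mu$ and $\tilde d:=(1-\alpha)d$. Then*

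*(a)* $S(\alpha)=G(x_+)+G'(x_+)\tilde d\succ0$,

*(b)* $\Phi_{x_+,\mu_+}(\tilde d)\ge\Phi_{x,\mu}(d)+(1-\alpha)\rho(\alpha)$,

*(c)* $\delta(x_+,\mu_+,\tilde d)\le5\beta$.

**Proof.** The statements are invariant under a fixed congruence applied to $G$, so we may assume $S=I$. Write

$$J:=G'(x),\qquad J_+:=G'(x_+),\qquad \mathcal E(h):=Jh-J_+h,\qquad E:=\mathcal E(d),\qquad \tilde S:=S(\alpha).$$

Diminishing returns means that $\mathcal E(h)\succeq0$ for $h\in\mathcal K$. In particular, $E\succeq0$ and $\operatorname{tr}E=\rho(\alpha)\le\beta$.

(a) We have

$$I-\tilde S=\big[G(x)+\alpha Jd-G(x_+)\big]+(1-\alpha)E.$$

By Lemma 2.1 (a), the bracket lies between $0$ and $\alpha E$. Therefore

$$(1-\alpha)E\preceq I-\tilde S\preceq E,\qquad (1-\beta)I\preceq\tilde S\preceq I,\qquad \|\tilde S^{-1}-I\|_F\le\frac{\beta}{1-\beta}.\tag{7}$$

(b) Since $\tilde d/\mu_+=d/\mu$, only the middle term of $\Phi$ changes. By (7), it increases by

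$$-\ln\det\tilde S\ge\operatorname{tr}(I-\tilde S)\ge(1-\alpha)\rho(\alpha).$$

(c) Let $\|h\|=1$ in the old local norm. By (5), the matrices $E\pm\mathcal E(h)=\mathcal E(d\pm h)$ are positive semidefinite. Their half-difference is $\mathcal E(h)$. So the trace norm of $\mathcal E(h)$, and hence its Frobenius norm, is at most $\operatorname{tr}E\le\beta$.

Since $\tilde S\preceq I$ and $\mathcal C(\tilde d)\preceq D$, the new local norm satisfies

$$\|h\|_+\ge\Big(\|J_+h\|_F^2+\|D^{-1/2}\mathcal C(h)D^{-1/2}\|_F^2\Big)^{1/2}\ge1-\|\mathcal E(h)\|_F\ge1-\beta.$$

Next we compare the gradients. After the new gradient is multiplied by $1-\alpha$, the terms involving the objectives cancel:

$$\begin{aligned}
(1-\alpha)\nabla\Phi_{x_+,\mu_+}(\tilde d)^Th-\nabla\Phi_{x,\mu}(d)^Th
&=\operatorname{tr}(Jh)-(1-\alpha)\langle\tilde S^{-1},J_+h\rangle\\
&=\alpha\operatorname{tr}(Jh)-(1-\alpha)\langle\tilde S^{-1}-I,Jh\rangle+(1-\alpha)\langle\tilde S^{-1},\mathcal E(h)\rangle.
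\end{aligned}$$

As $\|Jh\|_F\le1$, the first term is at most $\alpha\sqrt n\le\beta$ in absolute value. By (7) and the trace norm bound, each of the other two is at most $\beta/(1-\beta)$. Thus

$$\delta(x_+,\mu_+,\tilde d)\le\frac{2\beta+2\beta/(1-\beta)}{(1-\alpha)(1-\beta)}\le5\beta.\qquad\square$$

The cancellation in part (c) is the reason why $\bar\alpha$ does not depend on $k$. From now on, let $\tau_j:=\ln(\mu_0/\mu_j)$.

**Corollary 3.1** *The algorithm is well defined and all of its steps are strictly monotone. For every $j$,*

$$\delta(x^{(j)},\mu_j,d^{(j)})\le\beta,\qquad G(x^{(j)})\succeq e^{-\tau_j}G(x^{(0)}).$$

**Proof.** We use induction. By Lemma 3.2 (c) and (6), the decrement after Step 5 is at most $(5\beta/(1-5\beta))^2\le\beta$. Lemmas 3.2 (a) and 2.1 (b) give $G(x_+)\succeq(1-\alpha)G(x)$. Finally, $\mathcal C(x_+-x)=\alpha D\succ0$. □

**Lemma 3.3** *For every $j$, we have $c^Td^{(j)}\le\Delta(x^{(j)})\le3\nu(1+\tau_j)\mu_j$. Consequently,*

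$$\operatorname{gap}(x^{(j)})\le c^Td^{(j)}+2\nu\mu_j\le5\nu(1+\tau_j)\mu_j.$$

**Proof.** Since $d\in\mathcal P(x)$, Lemmas 2.2 and 3.1 give $c^Td\le\Delta(x)\le c^Td+2\nu\mu$ at every iterate. In particular, $\Delta(x^{(0)})\le3\nu\mu_0$. By Lemma 2.1 (c),

$$\Delta(x_+)\le\Delta(x)-\alpha c^Td\le(1-\alpha)\Delta(x)+2\alpha\nu\mu.$$

Hence

$$\frac{\Delta(x_+)}{\mu_+}\le\frac{\Delta(x)}{\mu}+\frac{2\nu\alpha}{1-\alpha}\le\frac{\Delta(x)}{\mu}+3\nu\ln\frac{\mu}{\mu_+}.$$

Summing over the iterations completes the proof. □

It remains to count the short iterations. Let $\kappa\ge2$ satisfy

$$-\kappa\,G(x^{(0)})\preceq G'(x)d^{(0)}\preceq\kappa\,G(x^{(0)})\qquad\text{for all }x\in\mathcal U(x^{(0)}).\tag{8}$$

Such a number exists by compactness. The algorithm does not need to know it. The counting argument below is modeled on those for analytic center cutting plane methods [2].

**Lemma 3.4** *Among the first $j$ iterations, at most $100\sqrt n\,\tau_j$ are full, and $O(n\tau_j+\nu\ln\kappa)$ are short.*

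**Proof.** Call these two numbers $N_f$ and $N_s$. A full iteration increases $\tau$ by at least $\bar\alpha$, which gives the bound on $N_f$.

Let $\phi_j:=\Phi_{x^{(j)},\mu_j}(d^{(j)})$. By Lemma 3.2 (b), (c) and by (6), an iteration increases $\phi$ by at least $(1-\alpha)\rho(\alpha)-25\beta^2$. This is at least $\beta/5$ in a short iteration and at least $-\beta/4$ in a full one. Therefore

$$\phi_j-\phi_0\ge\beta N_s/5-\beta N_f/4.$$

For an upper bound, we evaluate the barrier at $\hat d:=e^{-\tau_j}d^{(0)}/(2\kappa)$. Corollary 3.1 and (8) give

$$G(x^{(j)})+G'(x^{(j)})\hat d\succeq\frac{e^{-\tau_j}}{2}G(x^{(0)})\succeq\frac{e^{-\tau_j}}{3\kappa}\big(G(x^{(0)})+G'(x^{(0)})d^{(0)}\big).$$

Also $\mathcal C(\hat d)/\mu_j=\mathcal C(d^{(0)})/(2\kappa\mu_0)$, $c^T\hat d\ge0$ and $c^Td^{(0)}\le\nu\mu_0$. Using (6) once more,

$$\phi_j\le\Phi_{x^{(j)},\mu_j}(\hat d)+\beta^2\le\phi_0+\nu+n\tau_j+\nu\ln(3\kappa)+\beta^2.$$

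Comparing the two estimates bounds $N_s$. □

If the curvature of $G$ is bounded, short iterations eventually cease. Consider the condition

$$G'(x)h-G'(x+h)h\preceq\kappa\,(c^Th/\mu_0)^2\,G(x^{(0)})\qquad\text{for all }x\in\mathcal U(x^{(0)}),\ h\in\mathcal P(x).\tag{9}$$

Every quadratic $G$ with diminishing returns satisfies (9) for some $\kappa$. Indeed, the left-hand side is then $Q(h,h)$, where $Q$ is a symmetric bilinear map that takes positive semidefinite values on $\mathcal K\times\mathcal K$. For $\lambda:=c^Th/\lambda_{\min}(\mathcal C(d^{(0)}))$ we have $\lambda d^{(0)}\pm h\in\mathcal K$. Applying $Q$ to these two vectors gives $Q(h,h)\preceq\lambda^2Q(d^{(0)},d^{(0)})$.

**Lemma 3.5** *If (9) holds, every iteration with $\tau_j\ge2\ln(12000\,\kappa\nu^3)$ is full.*

**Proof.** Write $\tau=\tau_j$. By Corollary 3.1 and Lemmas 3.1 and 3.3,

$$\langle S^{-1},G(x^{(0)})\rangle\le e^{\tau}\frac{\langle Y,G(x)\rangle}{(1-\beta)\mu}\le6\nu(1+\tau)e^{\tau},\qquad \frac{c^Td}{\mu_0}\le3\nu(1+\tau)e^{-\tau}.$$

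Apply (9) with $h=\bar\alpha d$, and use $1+\tau\le6e^{\tau/6}$. We obtain

$$\rho(\bar\alpha)\le54\,\bar\alpha\kappa\nu^3(1+\tau)^3e^{-\tau}\le12000\,\beta\kappa\nu^3e^{-\tau/2}\le\beta.\qquad\square$$

**Theorem 3.1** *Let $G$ have diminishing returns, let $\mathcal P(x^{(0)})$ be bounded, and let the input conditions of the algorithm hold. Then every iterate is strictly feasible, every step is strictly monotone, and the algorithm stops at a point $x$ with $\operatorname{gap}(x)\le\epsilon\nu\mu_0$. The number of iterations is*

*(a) $O(\sqrt n\ln(1/\epsilon))$ if $G$ is affine;*

*(b) $O(n\ln(1/\epsilon)+\nu\ln\kappa)$ in general, where $\kappa\geq2$ satisfies (8);*

*(c) $O(\sqrt n\ln(1/\epsilon)+\nu\ln(\nu\kappa))$ if $\kappa\geq2$ satisfies both (8) and (9). Such a $\kappa$ exists whenever $G$ is quadratic.*

*If the stopping test is omitted, $\mathcal C(x^{(j)})$ converges, and every accumulation point of the iterates is efficient.*

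**Proof.** Feasibility and monotonicity follow from Corollary 3.1. Since $5(1+\tau)e^{-\tau}\le10e^{-\tau/2}$, Lemma 3.3 shows that the stopping test succeeds once $\tau_j\ge2\ln(10/\epsilon)$. The same lemma bounds the final gap.

Lemma 3.4 now gives (b). It also gives (a), since all iterations are full in that case. For (c), Lemma 3.5 confines the short iterations to the range $\tau_j=O(\ln(\nu\kappa))$, and we apply Lemma 3.4 to that range.

Without the stopping test, Lemma 3.4 implies $\tau_j\to\infty$. The sequence $\mathcal C(x^{(j)})$ is increasing and bounded, so it converges. An accumulation point $x^*$ lies in every $\mathcal U(x^{(j)})$. By (1), $\operatorname{gap}(x^*)\le\operatorname{gap}(x^{(j)})\to0$. □

**Remark 3.2** Suppose that $G(x^{(0)})\succeq\sigma I$, that $\|d^{(0)}\|_2\le R$, and that $\|G'(x)h\|_2\le\Lambda\|h\|_2$ on $\mathcal U(x^{(0)})$. Then (8) holds with $\kappa=\max\{2,\Lambda R/\sigma\}$. For the bilinear matrix inequality in Example (ii), (9) holds once $\kappa\ge2\mu_0^2\max_{ij}\|B_{ij}\|_2/\sigma$. So the size of the nonconvex terms affects the iteration bound only through its logarithm.

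## 4 Polynomial Bounds for All Order-Concave Constraints

Without diminishing returns, a new linearization need not imply the old ones. The old ones do remain valid as long as the iterates are monotone, and we record them in an ellipsoid.

In this section $G$ is only assumed to be order-concave. We are given positive numbers $R,\Lambda,\sigma,w$ such that

- $\mathcal U(x^{(0)})$ lies in the Euclidean ball $B$ with center $x^{(0)}$ and radius $R$;
- $\|G'(x)h\|_2\le\Lambda\|h\|_2$ for all $h$, whenever $\|x-x^{(0)}\|_2\le2R$;
- $G(x^{(0)})\succeq\sigma I$ and $\sigma\le\Lambda R$;
- the intersection of $\mathcal K$ with the unit ball contains a ball of radius $w$.

To *cut* an ellipsoid with a half-space whose interior misses its center means to perform the central-cut update [11]. The new ellipsoid contains the intersection of the old one with the half-space. Its volume is at most $e^{-1/(2m+2)}$ times the old volume.

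The algorithm works in phases. A phase receives $\bar x\in\mathcal U(x^{(0)})$ and numbers $s\in(0,\sigma]$ and $\Gamma>0$ such that $G(\bar x)\succeq sI$ and $\operatorname{gap}(\bar x)\le\Gamma$. Define

$$\ell(z):=\frac{c^T(z-\bar x)}{\Gamma},\qquad N:=1+\Big\lceil2m(m+1)\ln\frac{12\Lambda R}{ws}\Big\rceil,\qquad \eta:=\frac{s}{8N\Lambda R}.$$

For the current iterate $x$ and a nonzero vector $v$, the *order cut* and the *tangent cut* are the following inequalities in $y$:

$$v^T\mathcal C(y-x)v\ge0,\qquad v^T\big(G(x)+G'(x)(y-x)\big)v\ge0.$$

---

**One Phase of the Algorithm for Order-Concave Constraints**

Start with $x:=\bar x$ and the ellipsoid $B$. Perform the following round $N$ times, stopping early if $\ell(x)=1/4$. Let $z$ be the center of the ellipsoid, let $d:=z-x$, and let $S(\cdot)$ be as in (2). Use the first case that applies.

1. If $z\notin B$, cut with a half-space that contains $B$ but not $z$.
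2. If $\ell(z)<1/2$, cut with $\ell(y)\ge1/2$.
3. If $\mathcal C(d)\not\succ0$, apply an order cut with $v^T\mathcal C(d)v\le0$.
4. If $S(0)\not\succ0$, apply a tangent cut with $v^TS(0)v\le0$.
5. Let $\hat\alpha\in(0,1)$ satisfy $\ell(x+\hat\alpha d)=1/4$. If $S(\hat\alpha)\succ0$, set $x:=x+\hat\alpha d$.
6. Otherwise, find by bisection $0\le\alpha'<\alpha\le\hat\alpha$ with $\alpha-\alpha'\le\eta$, $S(\alpha')\succ0$ and $S(\alpha)\not\succ0$. Choose $v\ne0$ with $v^TS(\alpha)v\le0$. Set $x:=x+\alpha d$ and apply the tangent cut for $v$ at this new point.

---

In Case 6, the left-hand side of the new tangent cut equals $v^TS(\alpha)v\le0$ at $y=z$, as a cut requires. Order cuts have nonconstant left-hand sides because $\mathcal C$ takes a positive definite value. So do tangent cuts, because they hold strictly at $y=x$ by the next lemma.

**Lemma 4.1** *Every move of $x$ is strictly monotone, and $G(x)\succeq(s/4)I$ throughout the phase.*

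**Proof.** A move has $\mathcal C(d)\succ0$ and a step size $\alpha>0$, so it is strictly monotone. As $\ell(z)\ge1/2$, it satisfies

$$\tfrac12-\ell(x+\alpha d)\le(1-\alpha)\big(\tfrac12-\ell(x)\big).$$

The value $\ell(x)$ starts at $0$ and never exceeds $1/4$. So the product of the factors $1-\alpha$ over the phase is at least $1/2$.

Let $g:=\lambda_{\min}(G(\cdot))$, and suppose $g(x)\ge0$. We have $x,z\in B$, so $\|d\|_2\le2R$. In Case 6, Lemma 2.1 (b) at $\alpha'$ and the bound on $G'$ give

$$g(x+\alpha d)\ge(1-\alpha')g(x)-2\Lambda R\eta\ge(1-\alpha)g(x)-\frac{s}{4N}.$$

In Case 5 the same estimate holds without the last term. By induction, after $i\le N$ moves,

$$g(x)\ge s\prod(1-\alpha)-\frac{is}{4N}\ge\frac s4.\qquad\square$$

**Lemma 4.2** *The point $x$ at the end of the phase satisfies $\operatorname{gap}(x)\le3\Gamma/4$.*

**Proof.** If $\ell(x)=1/4$, this follows from (1). Otherwise $N$ cuts have been made. By the choice of $N$, the last ellipsoid has smaller volume than a ball of radius $ws/(12\Lambda)$.

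By monotonicity, $\mathcal U(x)\subseteq\mathcal U(x')$ for every earlier iterate $x'$. Together with Lemma 2.1 (a), this shows that every cut other than $\ell\ge1/2$ is valid on $\mathcal U(x)$. Being linear, these cuts are also valid on the convex hull of $\mathcal U(x)$.

By Lemma 4.1, $x+h$ is feasible whenever $\|h\|_2\le s/(4\Lambda)$. So $\mathcal U(x)$ contains a ball $B'$ of radius $ws/(4\Lambda)$, and $\ell\ge0$ on $B'$.

Suppose some $z^*\in\mathcal U(x)$ has $\ell(z^*)>3/4$. Then the ball $\frac23z^*+\frac13B'$ lies in the convex hull of $\mathcal U(x)$ and satisfies $\ell\ge1/2$. It therefore lies in the last ellipsoid. Its radius is $ws/(12\Lambda)$, a contradiction. Thus $\ell\le3/4$ on $\mathcal U(x)$. Since $\ell(x)\ge0$, the claim follows. □

**Theorem 4.1** *Let $G$ be order-concave, let $R,\Lambda,\sigma,w$ be as above, and let $\epsilon\in(0,1/2]$. Put*

$$L:=\ln\frac{2m\Lambda R}{\sigma w\epsilon}.$$

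*A point $x$ with $\operatorname{gap}(x)\le\epsilon R\|c\|_2$ can be reached from $x^{(0)}$ by strictly monotone steps through strictly feasible points. This takes $O(m^2L^2)$ ellipsoid updates and $O(m^2L^3)$ evaluations of $G$ and $G'$. Each update or evaluation is accompanied by a number of real arithmetic operations that is polynomial in $m$, $n$ and $k$.*

**Proof.** Start with $(\bar x,s,\Gamma)=(x^{(0)},\sigma,R\|c\|_2)$. By Lemmas 4.1 and 4.2, each phase may be followed by one with input $(x,s/4,3\Gamma/4)$. Hence $O(\ln(1/\epsilon))$ phases suffice.

In all of them $\ln(\sigma/s)=O(\ln(1/\epsilon))$. So $N=O(m^2L)$, and each bisection takes $O(\ln(1/\eta))=O(L)$ evaluations. Symmetric Gaussian elimination tests positive definiteness and supplies the vectors $v$. □

When the feasible set has a greatest element, efficiency means global optimality in every objective. Fixed point problems provide an example.

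**Corollary 4.1** *Let $f$ be the componentwise minimum of finitely many continuously differentiable maps $f^a:R^m\to R^m$. Suppose that, on $x^{(0)}+R^m_+$, each $f^a_i$ is nondecreasing and is concave along nonnegative directions. Suppose also that $f(x^{(0)})>x^{(0)}$ in every component and that $\mathcal U:=\{x\ge x^{(0)}:x\le f(x)\}$ is bounded. Then $\mathcal U$ has a greatest element $x^*$, and $f(x^*)=x^*$.*

*Take $\mathcal C=\operatorname{Diag}$, and let $G(x)$ be diagonal with entries $f_i^a(x)-x_i$. Given the constants in Theorem 4.1, a point $x\le x^*$ with $\|x^*-x\|_1\le\epsilon R\sqrt m$ is computed within the bounds of that theorem.*

**Proof.** The set $\mathcal U$ is compact and closed under componentwise maxima. So the maximizer $x^*$ of $e^Tx$ over $\mathcal U$ is its greatest element. From $x^*\le f(x^*)$ we get $f(x^*)\in\mathcal U$, and hence $f(x^*)=x^*$. Finally, $\operatorname{gap}(x)=\|x^*-x\|_1$ on $\mathcal U$. □

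## 5 Concluding Remarks

For affine constraints, an efficient point can also be found by solving a single SDP. What Theorem 3.1 (a) adds is that all objectives can improve in every iteration, with one linear system per iteration and with the iteration bound that [13] obtains for two objectives. The number $k$ still affects the work in an iteration, the initial centering and the initial gap estimate $\nu\mu_0$. Our directions are Newton-corrected barrier directions, and our iterates are not confined to a neighborhood of a fixed central path.

For nonconvex constraints, the proofs depend on monotonicity, because a linearization at $x$ is known to be valid only on $x+\mathcal K$. Each step gives up the points that do not dominate the new iterate. This is why efficiency is tractable while the weighted sum is not. It also limits the result: the efficient point found may be far from optimal for a prescribed weighted sum. By Proposition 2.1, unless P $=$ NP, one can neither require optimality for that sum nor drop strict feasibility.

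All of our bounds count real arithmetic operations, and we have not analyzed bit complexity. Theorem 3.1 does not count the evaluations in the one-dimensional search, which is unnecessary for affine and quadratic constraints. Two questions remain open. The first is whether the factor $n+k$ in Theorem 3.1 (c) can be reduced to $\sqrt{n+k}$. The second is whether all order-concave quadratic constraints admit a Newton-type algorithm that stores no cuts.
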